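# Provable and Robust Lexicon Learning from Unsegmented Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unigram model, a text is a concatenation of independent words from an unknown lexicon, written without spaces. The model is used for word segmentation, subword tokenization and motif discovery, and it is usually fitted by local search on a nonconvex likelihood. We show that every lexicon can be learned in polynomial time from documents that begin with a whole word. The output is a lexicon that generates nearly the same text, and no assumption is made on the words or their probabilities. The algorithm is a variant of expectation-maximization that counts only the first word of each document. If only a fraction $\gamma$ of the documents are clean, it loses about $\log(1/\gamma)$ additional nats per word. On excerpts that start at random positions it therefore loses $O(\log\mu)$ nats per word, where $\mu$ is the mean word length. Assuming that sparse noisy parities are hard to learn, we prove that no polynomial-time algorithm loses $o(\log\mu)$ on such excerpts.

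## 1 Introduction

The unigram model is a basic tool for finding recurring units in a sequence of symbols. Given an alphabet $\Sigma$, a *lexicon* is a probability distribution $D$ on nonempty strings, called words. A text is produced by drawing words independently from $D$ and concatenating them, and the learner sees the letters but not the word boundaries. The model goes back at least to Olivier [20]. It has been used for language modeling [9], language acquisition [4, 8, 12], the discovery of regulatory motifs in DNA [5], and the training of subword tokenizers [15]. Three difficulties have stood in the way of a learning guarantee.

The first is that the likelihood is not concave. In practice, the model is fitted by expectation-maximization (EM) [9, 15], online EM [16], greedy search [4, 8] or Gibbs sampling [12]. We know of no polynomial-time guarantee for any of these methods on general lexicons. EM can fail even with infinite data and a lexicon of two words; see Section 5.

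The second is ambiguity. Words may overlap, contain one another, or be concatenations of other words, so a text can have exponentially many segmentations. Different lexicons can also generate the same text. A lexicon whose words have total length $s$ is a hidden Markov model with $s$ states, but such models are hard to learn in general [14, 18], and the known positive results do not cover all lexicons:

- State-merging algorithms [6] require a deterministic automaton with distinguishable states.
- Spectral algorithms [13, 18] require lower bounds on certain singular values.
- The algorithm of Liu and Moitra [17] requires samples conditioned on prefixes of the learner's choice.
- The short-memory predictor of Sharan et al. [23] needs no such assumption. However, it uses $|\Sigma|^{O(\log s/\epsilon)}$ samples to reach error $\epsilon$ per letter, and it does not return a lexicon.

The third is that the data may not contain any known boundary. A document or an utterance begins with a whole word, but a fragment of a genome need not. One boundary per document is very little information, and it is not clear whether it should affect the complexity of the problem.

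### 1.1 Contribution and Outline of the Paper

We show that the unigram model is learnable in polynomial time, with no condition on the lexicon. For $m$ words of mean length $\mu$ and total length $s$, over an alphabet of $q$ letters, our algorithm reaches an excess loss of $\epsilon$ nats per word from
$$O\!\left(\frac{m\mu\log 2q}{\epsilon^2}+\frac{s\log 2q}{\epsilon}\right)$$
documents. It needs neither a list of candidate words nor a good initialization. We also show that the initial boundary matters: without it, the problem is at least as hard as distinguishing sparse noisy parities from noise. We are not aware of an earlier result of either kind.

Section 2 states the problem. Section 3 presents the First-Word EM algorithm (FWEM), proves global convergence with exact expectations (Theorem 1), and states the finite-sample guarantee (Theorem 2) and the lower bound (Theorem 3). Section 4 gives extensions, including exact recovery of the words when sentence ends are marked. Section 5 works out an example where ordinary EM fails. The remaining proofs are in the Appendix.

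**Notation.** We write $q=|\Sigma|$ and $[n]=\{1,\dots,n\}$, and $|w|$ is the length of a string $w$. The unknown lexicon $D$ has finite support $W$, and
$$m=|W|,\qquad L=\max_{w\in W}|w|,\qquad \mu=\sum_w D(w)|w|,\qquad s=\sum_{w\in W}|w|.$$
Other lexicons may have countable support. KL is the Kullback–Leibler divergence, TV is the total variation distance, and logarithms are natural.

## 2 Problem Setup and the Alignment Condition

Let $P_D(x)$ be the probability that the infinite text generated by $D$ begins with the string $x$. Let $P_D^t$ be the resulting distribution on $\Sigma^t$.

In general $D$ is not identifiable. For example, $\{0:\frac12,\,1:\frac12\}$ and $\{0:\frac12,\,10:\frac14,\,11:\frac14\}$ both generate fair coin flips. We therefore ask for a lexicon that generates nearly the same text. The *excess loss per word* of a distribution $Q$ on $\Sigma^T$ is
$$\Delta_T(Q)=\frac{\mu}{T}\,\mathrm{KL}(P_D^T\,\|\,Q).$$
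For a lexicon $D'$, we write $\Delta_T(D')=\Delta_T(P_{D'}^T)$. The *lexicon learning problem* is to find $D'$ with small $\Delta_T(D')$ from independent training strings.

### 2.1 Reformulation as a Constrained Mixture

Conditioning on the first word gives
$$P_D(x)=\sum_w D(w)\,P_D(x\mid w),\qquad 
P_D(x\mid w)=\begin{cases}P_D(y)&\text{if }x=wy,\\ 1&\text{if }x\text{ is a prefix of }w,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
The text is thus a mixture with weights $D(w)$, in which each component is a shifted copy of the mixture itself. If the components were known, fitting the weights would be a convex problem.

We will compute the components from the current estimate and update only the weights. These components are wrong, but their error is the error of the current estimate on a *shorter* string. When the string length is chosen at random, the errors telescope.

### 2.2 Aligned Data

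**Definition 1 (Alignment).** A distribution $R$ on $\Sigma^H$ is *$\gamma$-aligned* with $D$, where $0<\gamma\le1$, if $R(x)\ge\gamma P_D(x)$ for all $x\in\Sigma^H$.

This condition concerns how the data are collected and places no restriction on $D$. It covers three situations.

**(A) Documents.** The first $H$ letters of a text are $1$-aligned. Sentences also fall in this case, whatever the distribution of their lengths. If each sentence consists of independent words drawn up to a stopping time, then a concatenation of independent sentences is a text generated by $D$.

**(B) Corrupted documents.** If each document is replaced, with probability $\delta$, by a draw from an arbitrary distribution, then the data are $(1-\delta)$-aligned.

**(C) Excerpts.** Choose a word $w$ and a position $j\in[|w|]$, each such pair having probability $D(w)/\mu$. Write $w$ from position $j$ onward and continue with independent words. This is the shift-invariant version of the text, and we call its initial segments *excerpts*. The event $j=1$ has probability $1/\mu$, and on this event $w\sim D$. Hence excerpts are $(1/\mu)$-aligned.

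## 3 Algorithm Description and Learning Guarantee

### 3.1 Description of the FWEM Algorithm

> **Algorithm 1: First-Word EM (FWEM)**
>
> **Input:** $n$ strings of length $H$, an initial lexicon $D_1$, and a step size $\beta>0$.
>
> For $i=1,\dots,n$:
>
> 1. **Truncate.** Draw $t$ uniformly from $[H]$. Let $x_i$ be the first $t$ letters of the $i$th string.
> 2. **Infer.** Define $g_i(w,x)=P_{D_i}(x\mid w)/P_{D_i}(x)$. The posterior probability that $w$ is the first word of $x_i$ is $D_i(w)g_i(w,x_i)$.
> 3. **Update.** Set $D_{i+1}(w)=D_i(w)\,\dfrac{1+\beta g_i(w,x_i)}{1+\beta}$ for all $w$.
>
> **Output:** $\hat D=D_I$, where $I$ is uniform on $[n]$.

Ordinary EM uses the expected counts of all the words in a string. FWEM uses the whole truncated string as evidence, but counts only its first word.

For a mixture with known components, Step 3 is Newton's predictive recursion [19] and the Soft-Bayes rule of Orseau, Lattimore and Legg [21]. Our analysis uses the potential function of Csiszár and Tusnády [7] and adapts the regret argument of [21]. Fitting one step of a recursion also underlies the collage method for self-similar objects [3], and online training against one's own current model is used in imitation learning [22]. The new ingredient in the upper bound is Lemma 3.1 below.

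The default initial lexicon is $G(w)=(2q)^{-|w|}$, which gives positive weight to every nonempty string. The iterates are then stored in a trie with at most $nH+1$ nodes, and the algorithm takes $O(nH(n+H))$ arithmetic operations; see Appendix A.1.

### 3.2 Guarantee for the Exact Problem

**Lemma 3.1 (Telescoping).** *Let $H\ge T+L$, and let $D'$ be a lexicon that is positive on $W$. Draw $t$ uniformly from $[H]$. Independently generate a text from $D$, and let $w$ be its first word and $x$ its first $t$ letters. Define*
$$Z=\frac{P_{D'}(x\mid w)}{P_{D'}(x)}\cdot\frac{P_D(x)}{P_D(x\mid w)}.$$
*Then $\mathbb E\log Z\ge \frac TH\,\Delta_T(D')$.*

*Proof.* Let $K_t=\mathrm{KL}(P_D^t\|P_{D'}^t)$ for $t\ge1$, and let $K_t=0$ for $t\le0$. These numbers are finite because $D'$ is positive on $W$. They are nondecreasing in $t$ by the chain rule.

Given $t$, the mean of $\log[P_D(x)/P_{D'}(x)]$ is $K_t$. Given $t$ and $w$, equation (1) shows that the mean of $\log[P_D(x\mid w)/P_{D'}(x\mid w)]$ is $K_{t-|w|}$. Therefore
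$$\mathbb E\log Z=\frac1H\sum_wD(w)\sum_{t=1}^H\big(K_t-K_{t-|w|}\big)=\frac1H\sum_wD(w)\sum_{t=H-|w|+1}^HK_t\ \ge\ \frac{\mu K_T}{H}.\qquad\square$$

In the exact problem, $\gamma=1$ and expectations over the data are available. We can then take full steps,
$$D_{i+1}(w)=D_i(w)\,\mathbb E_{t,x}\,g_i(w,x),\tag{2}$$
where $t$ is uniform on $[H]$ and $x\sim P_D^t$.

**Theorem 1 (Global Convergence).** *Let $H\ge T+L$, and let $D_1$ be positive on $W$. Then the iteration (2) satisfies*
$$\mathrm{KL}(D\|D_{i+1})\le \mathrm{KL}(D\|D_i)-\tfrac TH\,\Delta_T(D_i).$$
*In particular, $\sum_i\Delta_T(D_i)\le\frac HT\mathrm{KL}(D\|D_1)$, and so $\Delta_T(D_i)\to0$.*

*Proof.* Suppose that $D_i$ is positive on $W$, and define $Z$ with $D'=D_i$. For $w\in W$,
$$\mathbb E[Z\mid w]=\frac1H\sum_{t=1}^H\ \sum_{x\in\Sigma^t:\,P_D(x\mid w)>0}P_D(x)\,g_i(w,x)\le\frac{D_{i+1}(w)}{D_i(w)}.$$
Hence $D_{i+1}$ is positive on $W$. Jensen's inequality gives
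$$\sum_wD(w)\log\frac{D_{i+1}(w)}{D_i(w)}\ge\mathbb E\log Z,$$
and Lemma 3.1 completes the proof. $\square$

### 3.3 Guarantee for the Noisy Problem

We now allow both sampling error and corrupted data.

**Theorem 2 (Robust Learning).** *Let $D$ be any finite lexicon and let $H\ge T+L$. Suppose that the $n$ training strings are independent draws from a distribution that is $\gamma$-aligned with $D$. Then Algorithm 1 with $D_1=G$ and $\beta=\sqrt{\gamma\mu\log(2q)/(mn)}$ satisfies*
$$\mathbb E\,\Delta_T(\hat D)\le\frac HT\left(\log\frac1\gamma+2\sqrt{\frac{m\mu\log 2q}{\gamma n}}+\frac{s\log2q}{\gamma n}\right).$$

This is a special case of Lemma A.1, which allows other initial lexicons and any step size. In particular, upper bounds on $m$, $\mu$ and $1/\gamma$ suffice to choose $\beta$. Taking $\gamma=1$, $T\ge L$ and $H=2T$ gives the sample size announced in Section 1.1.

### 3.4 The Cost of Missing Boundaries

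On excerpts, the first term in Theorem 2 is $\log\mu$. With more data, this cost can be spread over several words.

**Corollary 3.2 (Excerpts).** *Let $r\ge1$ be an integer, $T\ge rL$ and $H=2T$. Given $n\ge 9rm^rL^2\log2q$ independent excerpts, Algorithm 1 with $D_1=G$ and $\beta=1/(3m^rL)$ satisfies*
$$\mathbb E\,\Delta_T(\hat D)\le \frac{2(1+\log\mu)}{r}.$$

Any fixed fraction of $1+\log\mu$ can thus be reached in polynomial time, with a degree that depends on the fraction. We show that this dependence cannot be removed, under the following form of the sparse learning parity with noise (LPN) assumption [1, 2, 10].

**Assumption (Sparse LPN).** *There is $\rho\in(0,\frac12)$ such that, for every $C$, some $k\ge3$ has the following property. Draw a uniform secret in $\{0,1\}^v$. A sample consists of a uniform $k$-subset of $[v]$, labeled by the parity of the secret on that subset, flipped with probability $\rho$. For every polynomial-time algorithm and all large $v$, the advantage in distinguishing $v^C$ such samples from samples with uniform labels is at most $1/\log^2v$.*

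Known polynomial-time algorithms need roughly $v^{k/2}$ samples, and there is a corresponding lower bound for statistical algorithms [11].

The learner in the next theorem need not output a lexicon. It may output any circuit that computes next-letter probabilities, and such a circuit defines a distribution $Q$ on $\Sigma^T$.

**Theorem 3 (Hardness without Boundaries).** *Assume Sparse LPN. For every integer $c\ge5$ there are a constant $\alpha>0$ and, for all large $d$, families $\mathcal L_d$ of lexicons with $q\le d^2$, $m\le d^8$ and $d^2\le\mu\le L\le d^4$, such that the following holds. Let $T=d^{c_0}$ for an integer $5\le c_0\le c$. Consider any polynomial-time learner that receives $d^c$ independent excerpts of length $d^c$. For all large $d$, there is $D\in\mathcal L_d$ on which its output satisfies*
$$\mathbb E\,\Delta_T(Q)>\alpha\log\mu .$$

The size bounds on $\mathcal L_d$ do not depend on $c$. Hence no learner with a fixed polynomial running time achieves loss $o(\log\mu)$ from excerpts. The loss does not come from uncertainty about where the test text starts: the law $S$ of an excerpt of length $T$ satisfies $S\ge P_D^T/\mu$, so $\Delta_T(S)\le\mu\log(\mu)/T$.

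Parities have been planted in hidden Markov models before [14, 18, 23], by storing a partial sum in the hidden state. Independent words cannot pass a state to one another. Our construction instead gives each word a random number of leading and trailing zeros, so that the text reveals only the sum of the two numbers at each boundary. The proof is in Appendix A.3.

## 4 Generalizations

**Finite output.** Started from $G$, the algorithm returns a lexicon with a short description but infinite support. An explicit word list is obtained by starting instead from a vocabulary of observed prefixes.

**Corollary 4.1.** *Let $H=T+L$ and $0<\epsilon<1$. From $O\big(mH^2\epsilon^{-4}\log(qmH/\epsilon)\big)$ documents of length $H$, one can compute, in time polynomial in $q,m,H,1/\epsilon$, a finite lexicon $\hat D$ with words of length at most $L$ such that*
$$\mathbb E\,\mathrm{TV}(P_D^T,P_{\hat D}^T)\le\epsilon.$$

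**Recovery of the words.** The end of a sentence is often treated as a special word, as in [4]. In that case the lexicon itself can be recovered, however ambiguous the other words are.

**Corollary 4.2.** *Suppose that a known letter $\sharp$ is a word of probability $p>0$ and occurs in no other word. Then the output of Corollary 4.1, with $T=L+1$, can be taken to satisfy*
$$\mathbb E\|\hat D-D\|_1\le9\epsilon/p.$$
*If every word has probability at least $\theta$, then $\{w:\hat D(w)\ge\theta/2\}=W$ with probability at least $1-18\epsilon/(p\theta)$.*

**Dependent words.** The positive results are unlikely to extend to the bigram model of [12], in which the words form a Markov chain. The parity construction of [14] can be encoded in that model with words of length at most three.

Let $\sigma\in\{0,1\}^d$ be a secret, and use the letters $0$ and $\langle j,x\rangle$ for $j\in[d+1]$ and $x\in\{0,1\}$. Start with $z=0$. At step $j\le d$, draw a fair bit $x_j$, put $z'=z\oplus\sigma_jx_j$, emit the word $0^{1-z}\langle j,x_j\rangle0^{z'}$, and replace $z$ by $z'$. Finally, emit $0^{1-z}\langle d+1,y\rangle$, where $y$ is a noisy copy of $z$, and restart.

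Each word determines the law of the next one. The text begins with $0\langle1,x_1\rangle0\cdots0\langle d+1,y\rangle$, which is exactly a noisy parity example. Learning to evaluate its distribution is therefore as hard as learning noisy parities, even when $\gamma=1$.

## 5 A Worked Example

We compare FWEM with ordinary EM on an instance that can be analyzed by hand. Let $D$ be uniform on the two words $\mathtt{ac}$ and $\mathtt{bd}$. Let $H=2\ell+1$ with $\ell\ge3$, and let $T=H-2$. Both algorithms use exact expectations and the vocabulary of all strings of length at most two.

Define $D^\circ$ to have weight $\frac1{2(\ell+1)}$ on each of $\mathtt a,\mathtt b$, and weight $\frac{\ell}{4(\ell+1)}$ on each of $\mathtt{ca},\mathtt{cb},\mathtt{da},\mathtt{db}$. This lexicon cuts every true word in the middle.

**Proposition 5.1.** *We have $\Delta_T(D^\circ)\ge\log2$, and ordinary EM converges to $D^\circ$ from every lexicon in a neighborhood of $D^\circ$.*

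*Proof.* A string in the support of $P_D^T$ has probability $2^{-\ell}$ under $D$, and at most $4^{-(\ell-1)}/(2\ell+2)$ under $D^\circ$. The divergence is therefore at least $(\ell-\frac12)\log2$, which gives the first claim.

Let $\Phi(D')=\mathbb E_{x\sim P_D^H}\log P_{D'}(x)$. Ordinary EM replaces $D'(w)$ by a normalized multiple of $D'(w)\,\partial_w\Phi(D')$, the expected count of $w$. On the face of the simplex spanned by the six words of $D^\circ$, each document has a single segmentation. EM therefore maps the interior of this face to $D^\circ$, where the six partial derivatives all equal $\ell+1$.

The derivative at $D^\circ$ with respect to any other word comes from segmentations that use this word once and otherwise use the six words. There are three cases.

- The word $\mathtt c$, followed by a single letter, can replace $\mathtt{ca}$ or $\mathtt{cb}$. There are $\ell/2$ such positions on average, and each contributes $2/\ell$. The derivative is $1$, and likewise for $\mathtt d$.
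- The word $\mathtt{ac}$ can be used only at the start, because the six words all end in $\mathtt a$ or $\mathtt b$. The derivative is $\frac12\cdot\frac{4(\ell+1)}\ell$, and likewise for $\mathtt{bd}$.
- No other word can be used, so the remaining derivatives vanish.

The Jacobian of the EM map at $D^\circ$ is thus block triangular, with eigenvalues in $\{0,\frac1{\ell+1},\frac2\ell\}$. These are less than one, so $D^\circ$ is an attracting fixed point. $\square$

This neighborhood contains lexicons of full support. From each of them, the iteration (2) drives the loss to zero by Theorem 1.

## 6 Conclusion

Every unigram lexicon can be learned in polynomial time from documents that begin at a word boundary. Without such boundaries, the loss achievable in polynomial time is of order $\log\mu$ per word in the worst case, conditional on Sparse LPN.

Two questions remain. First, FWEM counts one word per document, and we do not claim that its sample size is optimal. Second, without a sentence marker the output may have many more than $m$ words, and we do not know the complexity of finding a comparably accurate lexicon with $O(m)$ words.

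## A Appendix

### A.1 Implementation

Let $D_1=G$, and let $\mathcal T$ be the trie of all prefixes of $x_1,\dots,x_{i-1}$, including the empty string. If $w\notin\mathcal T$ and $j<i$, then $P_{D_j}(x_j\mid w)$ equals $1$ when $x_j$ is a prefix of $w$, and $0$ otherwise. Hence $D_i(w)/G(w)$ depends only on the longest prefix $v$ of $w$ in $\mathcal T$. At each node $v$ we store this ratio and the weight $D_i(v)$.

The $G$-mass of the words that begin with a nonempty string $y$ is $2G(y)$. After one pass over the trie, we can therefore read off the $D_i$-mass of the words that begin with any given string. By (1), $P_{D_i}$ can then be evaluated on all suffixes of $x_i$ in $O(H^2)$ operations. Inserting $x_i$ and updating the stored numbers takes $O(nH)$ operations.

Finite precision is sufficient. If rounding decreases each weight by a factor of at most $e^{\xi}$ per step, then the right side of (3) below grows by $n\xi$. The bound of Lemma A.1 then grows by $\xi/\beta+m\xi/\gamma$.

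### A.2 Proofs of the Learning Guarantees

**Lemma A.1.** *Let $H\ge T+L$, and suppose that the training strings are independent and $\gamma$-aligned with $D$. Let $D_1$ be positive on $W$ and on all single letters, and define*
$$\lambda_1=\sum_{w\in W}D(w)\log\frac1{D_1(w)},\qquad \lambda_2=\sum_{w\in W}\log\frac1{D_1(w)}.$$
*Then, for every $\beta>0$,*
$$\frac TH\,\mathbb E\,\Delta_T(\hat D)\le\log\frac1\gamma+\frac{\lambda_1}{\beta n}+\frac{m\beta}{\gamma}+\frac{\lambda_2}{\gamma n}.$$

*Proof.* All the iterates have the same support as $D_1$, so each $g_i$ is well defined. Set
$$u_i(w,x)=\log\big(1+\beta g_i(w,x)\big)\ge0,$$
and define
$$A_i(x)=\sum_{w\in W}D(w)u_i(w,x),\qquad B_i(x)=\sum_{w\in W}u_i(w,x),\qquad \bar g_i(x)=\sum_{w\in W}D(w)g_i(w,x).$$

**Total growth.** The update rule and the bound $D_{n+1}(w)\le1$ give
$$\sum_{i=1}^nu_i(w,x_i)\le\log\frac1{D_1(w)}+n\beta.\tag{3}$$
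Consequently, on every run of the algorithm,
$$\sum_iA_i(x_i)\le\lambda_1+n\beta,\qquad \sum_iB_i(x_i)\le\lambda_2+mn\beta.\tag{4}$$

**Growth in one round.** Condition on $D_i$, which is independent of $x_i$. Let $\mathbb E_R$ denote expectation over $x_i$. Let $\mathbb E_P$ denote expectation over the clean triple $(t,w,x)$ of Lemma 3.1. By alignment, $\mathbb E_R f\ge\gamma\,\mathbb E_Pf$ for every nonnegative function $f$ of $x$.

Define $Z$ with $D'=D_i$. Given $x$, the word $w$ has probability $D(w)P_D(x\mid w)/P_D(x)$, so $\mathbb E_P[Z\mid x]\le\bar g_i(x)$. Jensen's inequality and Lemma 3.1 give
$$\mathbb E_P\log\bar g_i\ge\tfrac TH\Delta_T(D_i).$$

For $w\in W$ we have $\beta g_i=e^{u_i}-1\le u_ie^{u_i}\le u_ie^{B_i}$. Averaging over $w\sim D$ shows that $A_i/\beta\ge e^{-B_i}\bar g_i$. Using $y\ge1+\log y$, we obtain
$$\begin{aligned}
\frac{\mathbb E_RA_i}{\beta}&\ge\mathbb E_P\big[\gamma e^{-B_i}\bar g_i\big]\ge1+\log\gamma-\mathbb E_PB_i+\mathbb E_P\log\bar g_i\\
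&\ge1+\log\gamma-\frac{\mathbb E_RB_i}{\gamma}+\frac TH\Delta_T(D_i).
\end{aligned}$$

**Summation.** Take expectations, sum over $i$, apply (4), and divide by $n$. $\square$

*Proof of Theorem 2.* For $D_1=G$ we have $\lambda_1=\mu\log2q$ and $\lambda_2=s\log2q$. Substitute these values and $\beta$ into Lemma A.1. $\square$

*Proof of Corollary 3.2.* Let $D^{(r)}$ be the law of a concatenation of $r$ independent words. It generates the same text as $D$, so excerpts are $(1/\mu)$-aligned with it. It has at most $m^r$ words, each of length at most $rL$, and its mean word length is $r\mu$. Its excess loss per word is therefore $r\Delta_T$.

Apply Lemma A.1 to $D^{(r)}$, with $\lambda_1\le rL\log2q$, $\lambda_2\le m^rrL\log2q$ and $1/\gamma=\mu\le L$. This gives
$$\frac r2\,\mathbb E\,\Delta_T(\hat D)\le\log\mu+\frac13+\frac13+\frac19.\qquad\square$$

*Proof of Corollary 4.1.* Let $\xi=\epsilon^2/(27H)$ and $n_0=\lceil3Hm/(\xi\epsilon)\rceil$. Let $V$ consist of the single letters and the nonempty prefixes, of length at most $L$, of $n_0$ documents. Run Algorithm 1 on $n=\lceil m\xi^{-2}\log(q+n_0L)\rceil$ new documents, with $D_1$ uniform on $V$ and $\beta=\xi/m$.

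The missing mass $\delta=D(W\setminus V)$ satisfies
$$\mathbb E\,\delta\le\sum_wD(w)(1-D(w))^{n_0}\le m/n_0.$$
Thus $H\delta\le\xi$ except with probability $\epsilon/3$. Fix a vocabulary $V$ for which this holds, and let $\tilde D$ be $D$ conditioned on $V$.

The first $H$ words of a text all lie in $V$ with probability at least $1-\xi$. Hence the documents are $(1-\xi)$-aligned with $\tilde D$, and $\mathrm{TV}(P_D^T,P_{\tilde D}^T)\le\xi$. Lemma A.1 applied to $\tilde D$, whose mean word length is at least one, gives
$$\frac1H\,\mathbb E\,\mathrm{KL}(P_{\tilde D}^T\|P_{\hat D}^T)\le2\xi+\xi+2\xi+2\xi^2\le6\xi.$$
By Pinsker's inequality, the total expected error is at most $\sqrt{3H\xi}+\xi+\epsilon/3\le\epsilon$. $\square$

*Proof of Corollary 4.2.* Remove from $V$ all strings that contain $\sharp$, except $\sharp$ itself. This does not affect the previous proof. Let $\tau=\mathrm{TV}(P_D^{L+1},P_{\hat D}^{L+1})$ and $\hat p=\hat D(\sharp)$, so that $|p-\hat p|\le\tau$.

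Consider real linear combinations of $\sharp$-free strings of length at most $L$. Multiply them by concatenation, discarding longer strings. The empty string is the identity, and the $\ell_1$ norm is submultiplicative. Let $F$ be the restriction of $D$ to $\sharp$-free words, and let $U=\sum_{j\ge0}F^j=(1-F)^{-1}$. Define $\hat F$ and $\hat U$ in the same way from $\hat D$.

A text begins with $x\sharp$ with probability $pU(x)$, and these events are disjoint for different $\sharp$-free strings $x$. Thus $\|pU-\hat p\hat U\|_1\le2\tau$. Moreover,
$$(1-\hat F)(pU-\hat p\hat U)(1-F)=(p-\hat p)+(\hat pF-p\hat F).$$
The two terms on the right have disjoint supports, so
$$p\|F-\hat F\|_1\le|p-\hat p|+\|\hat pF-p\hat F\|_1\le8\tau.$$
It follows that $\|D-\hat D\|_1\le9\tau/p$. The last claim follows from Markov's inequality. $\square$

### A.3 Proof of the Lower Bound

Fix $c$, and take $\rho$ and $k$ from the assumption with $C=2c+7$. Asymptotic notation refers to $d\to\infty$. Let
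$$h=\left\lfloor\frac{\log_2d}{k-1}\right\rfloor,\qquad B=2^h,\qquad M=B^{k-1}\le d,\qquad N=d^3.$$
Write the elements of $\mathbb Z_M$ in base $B$, with digits numbered $1,\dots,k-1$ from the least significant. Let $\mathcal U$ be the uniform law on $\mathbb Z_M$. Let $\mathcal U_j(z)$ be the uniform law on the elements whose $j$th digit is $z\in\mathbb Z_B$. Let $\mathrm{Bin}_N[a]$ be the $\mathrm{Binomial}(N,\frac12)$ law conditioned on being congruent to $a$ modulo $M$.

**The lexicons.** A secret is a tuple $f=(f_1,\dots,f_k)$ of maps $[d]\to\mathbb Z_B$. To draw a word of $D_f$, independently choose a uniform *role* $j\in[k]$, a uniform *index* $i\in[d]$, a uniform *mask* $z\in\mathbb Z_B$, and a *noise* $e\in\mathbb Z_B$ whose $h$ bits are independent $\mathrm{Bernoulli}(\rho)$ variables. Then draw two residues independently:

| Role | Left residue $b$ | Right residue $a$ |
|---|---|---|
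| $j=1$ | $\mathcal U$ | $\mathcal U_1(f_1(i))$ |
| $1<j<k$ | $\mathcal U_{j-1}(z)$ | $\mathcal U_j(f_j(i)-z)$ |
| $j=k$ | $\mathcal U_{k-1}(f_k(i)+e)$ | $\mathcal U$ |

The word is $0^{\tilde b}\langle j,i\rangle0^{\tilde a}$, where $\langle j,i\rangle$ is a single letter, and $\tilde a\sim\mathrm{Bin}_N[a]$ and $\tilde b\sim\mathrm{Bin}_N[b]$ are drawn independently.

Let $\mathcal L_d$ be the set of all $D_f$. These lexicons have $kd+1$ letters and at most $kd(N+1)^2$ words, each of length at most $\bar L=2N+1$. By the proof of Lemma A.3 below, each residue class has binomial probability $(1+o(1))/M$. Binomial concentration then gives $\mu=(1+o(1))N$. The size bounds of Theorem 3 follow.

**Lemma A.2 (Digits).** *Let $a\sim\mathcal U_j(z)$ and $b\sim\mathcal U_{j'}(z')$ be independent.*

*(i) If $j\ne j'$, then $a+b\sim\mathcal U$.*

*(ii) If $j=j'$, the law of $a+b$ depends only on $j$ and $y=z+z'\in\mathbb Z_B$. Call it $\mathcal V_j(y)$. Under this law the $j$th digit is $y$ or $y+1$, and the average of $\mathcal V_j(y)$ over $y$ is $\mathcal U$.*

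*Proof.* The law $\mathcal U_j(z)$ is the translate of $\mathcal U_j(0)$ by $zB^{j-1}$, and it is invariant under translation by $B^j$.

For (i), suppose that $j<j'$. Then $b$, and hence $a+b$, is uniform modulo $B^j$. The law of $a+b$ is also invariant under translation by $B^j$, so it is uniform.

For (ii), the law of $a+b$ is the convolution $\mathcal U_j(y)*\mathcal U_j(0)$. The carry into digit $j$ is at most one, and the average of $\mathcal U_j(y)$ over $y$ is $\mathcal U$. $\square$

**Lemma A.3 (Lifting).** *For all $a,b\in\mathbb Z_M$, the convolution $\mathrm{Bin}_N[a]*\mathrm{Bin}_N[b]$ is within total variation $e^{-\Omega(d)}$ of $\mathrm{Bin}_{2N}[a+b]$.*

*Proof.* Define
$$\varphi_{N,a}(\zeta)=M\sum_{x\equiv a}2^{-N}\binom Nx\zeta^x=\sum_{\omega^M=1}\omega^{-a}\Big(\frac{1+\omega\zeta}2\Big)^N.$$
For $|\zeta|=1$ and distinct $M$th roots of unity $\omega,\omega'$, the product formula for cosines gives
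$$\frac{|1+\omega\zeta|\,|1+\omega'\zeta|}4\le\frac{1+\cos(\pi/M)}2\le1-M^{-2}.$$
In the product $\varphi_{N,a}\varphi_{N,b}$, the terms with $\omega=\omega'$ sum to $\varphi_{2N,a+b}$. On the unit circle, the other terms have total modulus at most $M^2e^{-N/M^2}\le d^2e^{-d}$. This also bounds each of the $2N+1$ coefficients of the difference.

Taking $\zeta=\omega'=1$ in the same inequality gives $|\varphi_{N,a}(1)-1|\le de^{-d}$, and likewise with $2N$ in place of $N$. Normalizing the three polynomials proves the claim. $\square$

A *planted equation* is a tuple $(i_1,\dots,i_k,\ \sum_jf_j(i_j)+e)$, with independent uniform indices and fresh noise $e$. A *null equation* instead has an independent uniform label in $\mathbb Z_B$. The next lemma is a standard hybrid argument; see [24] for related reductions between LPN over $\mathbb Z_2$ and over $\mathbb Z_{2^h}$.

**Lemma A.4 (Equations).** *For uniformly random $f$ and all large $d$, no polynomial-time algorithm distinguishes $d^{2c+6}$ planted equations from null equations with advantage $\frac12$.*

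*Proof.* Take a Sparse LPN instance on $v=kd$ variables, divided into $k$ blocks of size $d$. Keep the samples that have one variable in each block. Each sample is kept with probability at least $k^{-k}$, so enough samples remain except with probability $e^{-\Omega(d)}$. Their indices are independent and uniform within the blocks.

In hybrid $l\in\{0,\dots,h\}$, the lowest $l$ bits of each label are as in a planted equation, and the other bits are uniform. Bit $l+1$ of a planted label is the parity of three quantities: the $(l+1)$st bits of the $f_j(i_j)$, the $(l+1)$st bit of $e$, and a carry. The carry depends only on the lowest $l$ bits of the summands.

Choose $l<h$ uniformly, and generate the lowest $l$ bits of $f$ and of the noises. Set bit $l+1$ of each label to the given binary label plus the carry, and fill the higher bits uniformly. This produces hybrid $l+1$ from noisy parities and hybrid $l$ from uniform labels. An advantage of $\frac12$ between the extreme hybrids would thus give advantage $1/(2h)-e^{-\Omega(d)}>1/\log^2v$ against Sparse LPN. $\square$

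Let $P_f^*$ be the law of the text generated by $D_f$, conditioned on the first word having role $1$. This event has probability $1/k$.

**Lemma A.5 (Simulation).** *There is a polynomial-time procedure that turns $\Lambda$ equations into $\Lambda$ letters, without knowing $f$. On planted equations, its output is within total variation $\Lambda e^{-\Omega(d)}$ of the first $\Lambda$ letters under $P_f^*$. On null equations, its output is an initial segment of a text with a fixed law $P^0$. The prefix probabilities of $P^0$ can be computed in polynomial time.*

*Proof.* Consider the first $\Lambda$ words under $P_f^*$, and condition on their roles and indices. A *gap* is the block of zeros between two consecutive nonzero letters. Its length modulo $M$ is the sum of one right residue and one left residue. Call a gap *linked* if the roles on its two sides are $l$ and $l+1$, in that order. Call $k$ consecutive words a *run* if their roles are $1,\dots,k$.

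Given all the masks and noises, the gap residues are independent. By Lemma A.2, the residue of an unlinked gap is uniform. The residue of a gap linking roles $l$ and $l+1$ has law $\mathcal V_l(y_l)$, where
$$y_l=f_l(i_l)-z_l+z_{l+1}.$$
Here $i_l$ and $z_l$ are the index and mask of the word with role $l$, with the conventions $z_1=0$ and $z_k=f_k(i_k)+e$.

Now consider a maximal stretch of linked words, with roles $j,\dots,j'$.

- If $j>1$, the uniform masks $z_j,\dots,z_{j'-1}$ make $y_j,\dots,y_{j'-1}$ independent and uniform.
- If $j'<k$, the uniform masks $z_{j+1},\dots,z_{j'}$ have the same effect.
- Otherwise the stretch is a run, and $(y_1,\dots,y_{k-1})$ is uniform subject to $\sum_{l<k}y_l=\sum_{l\le k}f_l(i_l)+e$.

Different stretches involve different words and are independent.

The procedure draws the roles, with the first one equal to $1$. For each run, it takes the indices and the value of $\sum_ly_l$ from a fresh equation. It draws all the other indices, values $y_l$ and gap residues as described above. It gives a gap with residue $a$ a length drawn from $\mathrm{Bin}_{2N}[a]$. The leading zeros of the first word do not depend on $f$ and are generated directly. Lemma A.3 bounds the error on planted equations.

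On null equations, all the $y_l$ are independent and uniform, and hence so are all the gap residues. The nonzero letters and the gap lengths are then independent with explicit laws. This defines $P^0$ and makes its prefix probabilities easy to compute. $\square$

*Proof of Theorem 3.* Suppose that a polynomial-time learner has $\mathbb E\,\Delta_T(Q)\le\alpha\log\mu$ on all of $\mathcal L_d$, for infinitely many $d$. We construct a test that contradicts Lemma A.4.

**Training data.** Let $\Lambda=d^{c+5}$. Consider a text made of a prefix of at most $\bar L$ letters followed by an independent text from $D_f$. Delete its first $u$ letters, with $u$ uniform on $[\Lambda]$. The result is within total variation $\bar L/\Lambda$ of what we would obtain with no prefix.

This applies both to $P_f^*$ and to the shift-invariant text, whose law is unchanged by the deletion. A randomly shifted draw from $P^*_f$ is therefore within $2\bar L/\Lambda$ of the shift-invariant text. By Lemma A.5, we can simulate all $d^c$ training excerpts with total error $o(1)$.

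**The test.** Run the learner on these excerpts to obtain $Q$. From fresh equations, simulate one more string $x$ of length $T$, without shifting. Accept if $Q(x)\ge10P^0(x)$. The test uses at most $d^{2c+6}$ equations.

On null equations, $x\sim P^0$ is independent of $Q$. By Markov's inequality, the test accepts with probability at most $1/10$.

**Planted texts are unlikely under $P^0$.** Fix $f$ and write $P=P_{D_f}^T$. On planted equations, up to an error of $o(1)$, the learner receives true excerpts and $x$ is an independent draw from $P_f^*$. On $\Sigma^T$ we have $P_f^*\le kP$.

The string $x$ contains the first $\lfloor T/\bar L\rfloor$ words. Split these into blocks of $k$ words. Each block is independently a run with probability at least $k^{-k}$. With probability $1-o(1)$, the string therefore contains at least
$$J=\left\lfloor\frac{T}{2k^{k+1}\bar L}\right\rfloor$$
runs, and $J\to\infty$. For each run, define
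$$Y=\sum_{l=1}^{k-1}\big(\text{digit }l\text{ of the }l\text{th gap residue}\big)-\sum_{l=1}^kf_l(i_l)\ \in\mathbb Z_B.$$
By Lemma A.2, under $P_f^*$ we have $Y=e+\kappa$ for some $\kappa\in\{0,\dots,k-1\}$. Under $P^0$, the values of $Y$ for successive runs of the infinite text are independent and uniform.

Let $\rho'=\frac12(\rho+\frac12)$ and $\theta=\frac12(\frac12-\rho')^2$. Let $\mathcal E\subseteq\Sigma^T$ be the set of strings with at least $J$ runs whose first $J$ values of $Y$ can be written as $e+\kappa$, with $0\le\kappa<k$ and with the $e$'s having total Hamming weight at most $\rho'hJ$. Hoeffding's inequality gives $P_f^*(\mathcal E)=1-o(1)$. Together with a union bound over the $\kappa$'s, it also gives
$$P^0(\mathcal E)\le k^Je^{-4\theta hJ}\le e^{-3\theta hJ}$$
for large $d$.

The strings of $\mathcal E$ with $P(x)\le e^{2\theta hJ}P^0(x)$ have $P_f^*$-probability at most $ke^{-\theta hJ}$. Hence, with probability $1-o(1)$,
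$$P(x)>e^{2\theta hJ}P^0(x).\tag{5}$$

**The learner detects this.** The negative part of $\log(P/Q)$ has $P$-mean at most $1$. For large $d$, we have $\mu\ge\bar L/3$ and $\log\mu\le4\log d$. Averaging over $Q$ and over $x\sim P$ gives
$$\mathbb E\,\max\Big\{0,\log\frac{P(x)}{Q(x)}\Big\}\le\alpha\frac T\mu\log\mu+1\le12\alpha\frac T{\bar L}\log d+1.$$
On the other hand, $hJ\ge c_k(T/\bar L)\log d$ for a constant $c_k>0$ that depends only on $k$. Choose $\alpha=\theta c_k/(240k)$. For large $d$, the right side of the last display is then at most $\theta hJ/(10k)$.

By Markov's inequality and $P_f^*\le kP$, we have $Q(x)\ge e^{-\theta hJ}P(x)$ with probability at least $9/10$ when $x\sim P_f^*$. Combined with (5), this shows that the test accepts planted equations with probability at least $9/10-o(1)$. Its advantage is at least $4/5-o(1)$, which contradicts Lemma A.4. $\square$
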